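# SHARP LIMITS ON THE SAVINGS FROM HART-GRAY ARMA DENSITY ESTIMATORS OF LOW AUTOREGRESSIVE ORDER

Claude

*Autonomous unpublished manuscript*

Key Words: Probability density estimation; $e_n$-transform; Padé approximants; Order selection; Lower bounds

## SUMMARY

The ARMA density estimator $\hat f_{p,q}$ of Hart and Gray continues an empirical Fourier series by a recurrence fitted to its last $2p$ coefficients. We ask how much integrated square error this can save. Let $f$ be any bounded density on $[-\pi,\pi]$ having an integrable negative power, and let $M_n/(\pi n)$ be, to within $O(1/n)$, the least risk of a truncated Fourier series.

For bounded $p$, no nonrandom choice of orders gives a first order saving if $M_n/(\log n)^{3/2}\to\infty$. No choice whatever, even one based on both the sample and $f$, does so if $M_n/(\log n)^3\to\infty$. Both thresholds are sharp: at every rate strictly between $\log n$ and the threshold there is a smooth density for which the gain is unbounded along a sequence of sample sizes. When the bias of the Fourier series decays no faster than a power, the negative conclusion extends to all $p\le\min(q,n^c)$, for some $c=c(f)>0$. For analytic periodic densities which are not entire, and bounded $p\le q$, the best error ratio that can be maintained for all large $n$ is found exactly.

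# CHAPTER I

# INTRODUCTION

## 1.1 Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $[-\pi,\pi]$, and put

$$\phi(v)=\int_{-\pi}^{\pi}e^{-ivx}f(x)\,dx,\qquad \hat\phi(v)=\frac1n\sum_{j=1}^n e^{-ivX_j},\qquad T(m)=\sum_{v>m}|\phi(v)|^2 .$$

Hart and Gray (1981) obtained an estimator $\hat f_{p,q}$ by applying the $e_p$-transform of Shanks (1955) to the empirical Fourier series. For $q\ge p$ it is

$$\hat f_{p,q}(x)=\frac1{2\pi}\bigl[1+2\,\mathrm{Re}\,[q/p](e^{ix})\bigr],$$

where $[q/p]$ is the Padé approximant to $\sum_{v\ge1}\hat\phi(v)z^v$ with numerator degree $q$ and denominator degree $p$. The case $p=0$ is the Fourier series estimator.

To compare the two methods, write $\mathrm{ISE}(\hat f)=\int(\hat f-f)^2dx$ and define

$$A_{p,q}=\pi n\,\mathrm{ISE}(\hat f_{p,q}),\qquad M_n=\min_{m\ge0}\{m+nT(m)\}.$$

Since $E|\hat\phi(v)-\phi(v)|^2=(1-|\phi(v)|^2)/n$, the number $M_n$ is within $T(0)$ of $\min_m EA_{0,m}$.

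Suppose that $f$ is bounded and has an integrable negative power, and that $p$ is bounded. Our main result then says that, for each $\eta>0$,

$$M_n\le(1+\eta)A_{p,q}+O_p(1)\,(1+A_{p,q})^{\theta}\log n .\tag{1.1}$$

Here $\theta=1/3$ if the orders are nonrandom, and $\theta=2/3$ if they are chosen in any manner at all. Neither exponent can be lowered. The bound holds for each individual density, and not merely for a least favorable one. If $p\le\min(q,P)$ with $P$ growing, the last term is multiplied by only a power of $P$.

The exponents may be motivated as follows. A root of the fitted recurrence at distance $1/L$ from the unit circle can replace about $L\log n$ coefficients. Since it is estimated from only $2p$ coefficients, it contributes about $L^3$ to $A_{p,q}$. By searching through $A$ values of $q$ for a fortunate sampling error, this cost can be lowered to $L^3/A$. The work lies in showing that no density and no arrangement of roots permits anything better.

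## 1.2 Earlier Comparisons of ARMA and Fourier Series Estimators

Hart and Gray (1981) compared their estimator with that of Kronmal and Tarter (1968) in two ways. Their theorems on more rapid convergence are pointwise. They take $p=1$, assume that $\phi(v+1)/\phi(v)$ converges, and do not truncate the competing series optimally. Their simulations found savings in ISE, for $n=50$ or $100$, with a Beta density, a truncated Laplace density and an ARMA density. More general large sample properties and the selection of $p$ and $q$ were left for future work.

The closest later result known to us is that of Hart (1988), who treats the autoregressive coefficient of a cosine series estimator as a smoothing parameter. For coefficients asymptotic to $Kv^{-2}$ he obtains about 63% of the risk of the best series estimator. It will follow from (1.1) that, for such coefficients, the original estimator has no first order advantage over the best truncated series, however $q$ and a bounded $p$ are selected.

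## 1.3 Padé Approximation and Noise

With exact coefficients and fixed $p$, geometric rates of rational approximation are governed by radii of meromorphy; see Hadamard (1892), de Montessus de Ballore (1902) and Saff (1971). Theorem 5.2 below is a statistical counterpart of these results and uses their ideas.

With noisy coefficients, Costin, Dunne and Meynig (2022) relate the noise level to the order at which diagonal approximants break down, and Dostoglou and Valettas (2024) study the clustering of zeros and poles. The change of variables from data to roots and amplitudes, which we use in Chapter IV, was applied to Gaussian noise by Barone (2005).

# CHAPTER II

# THE DETERMINISTIC SETTING: THE CONTRIBUTION OF A SINGLE ROOT

## 2.1 Definitions and Assumptions

The following conventions are in force throughout.

(i) The density $f$ is bounded, and $\int_{-\pi}^{\pi} f^{-\beta}dx<\infty$ for some $\beta>0$. In particular $T(0)<\infty$, and so $M_n=o(n)$.

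(ii) The letters $C$ and $c$ denote positive constants which depend at most on $f$ and may change from line to line. We write $d\mu=dx/2\pi$.

(iii) Complex sequences carry the $\ell^2$ norm and the real inner product $\langle x,y\rangle=\mathrm{Re}\sum x(i)\overline{y(i)}$. An *exponential sum of order $r$* is a linear combination of at most $r$ geometric sequences. Every Hankel matrix formed from such a sum has rank at most $r$.

(iv) For $|\nu|<1$ we put $u_\nu=(1,\nu,\nu^2,\dots)$. The shift $U$ is defined by $(Ux)(i)=x(i+1)$, $i\ge0$.

(v) We put $\varepsilon(v)=\hat\phi(v)-\phi(v)$ and $W_k=n\sum_{v=1}^k|\varepsilon(v)|^2$.

## 2.2 A Partial Fraction Form of $\hat f_{p,q}$

Let $1\le p\le q$, $k=q-p$ and $w=(\hat\phi(k+1),\dots,\hat\phi(k+2p))$. Consider the polynomial map of $\mathbb C^{2p}$ into itself given by

$$\Pi(a_1,\dots,a_p,\lambda_1,\dots,\lambda_p)=\Bigl(\sum_{j=1}^p a_j\lambda_j^{\,i}\Bigr)_{0\le i<2p}.$$

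By Prony's classical method, Lebesgue almost every point has exactly $p!$ preimages, which differ only in labeling. Outside a null set, the $a_j$ are nonzero and the *roots* $\lambda_j$ are distinct, nonzero and off the unit circle. Lemma 3.1 will show that this null set may be ignored. If $w=\Pi(a,\lambda)$, then

$$[q/p](z)=\sum_{v=1}^k\hat\phi(v)z^v+\sum_{j=1}^p\frac{a_jz^{k+1}}{1-\lambda_jz},$$

because the right side has the required degrees and the required expansion through $z^{p+q}$.

Condition S of Hart and Gray is the requirement that all $|\lambda_j|<1$. We shall not assume it. For $v\ge1$, let $g_{a,\lambda}(v)$ be the coefficient of $z^v$ in the expansion of $2\,\mathrm{Re}\{az^{k+1}/(1-\lambda z)\}$ on the unit circle. Then $g_{a,\lambda}=V(bu_\nu)$, where

$$\begin{aligned}
&\nu=\lambda,&& b=a,&& (Vx)(v)=x(v-k-1)&&\text{if }|\lambda|<1,\\
&\nu=1/\lambda,&& b=-a/\lambda,&& (Vx)(v)=x(k-v)+\overline{x(k+v)}&&\text{if }|\lambda|>1,
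\end{aligned}$$

and $x$ is taken to vanish at negative indices. In both cases $V$ is real-linear with norm at most $\sqrt2$.

Put $G=\sum_j g_{a_j,\lambda_j}$. This is an exponential sum of order $2p$ on $1\le v\le k$, and one of order $p$ on $v>k$. By Parseval's theorem,

$$A_{p,q}\ge n\sum_{v=1}^k|\varepsilon(v)+G(v)|^2+n\sum_{v>k}|\phi(v)-G(v)|^2 .\tag{2.1}$$

Under condition S there is equality, and the first term is $W_k$. The same holds for $p=0$, with $G=0$.

## 2.3 The Set of Useful Roots

Given $L\ge2$, call $\lambda$ *near* if the associated $\nu$ satisfies $1-1/L<|\nu|<1$, and *far* if $|\nu|\le1-1/L$. We shall show that the near roots which help to approximate a given sequence occupy a small area. We begin with a separation property.

**Lemma 2.1** For each $k\ge0$, the $\lambda$ with $1/2\le|\nu|<1$ can be divided into three classes such that, for $\lambda$ and $\lambda'$ in the same class,

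$$\|g_{a,\lambda}\|^2\ge\frac{c|a|^2}{1-|\nu|^2},\qquad
\|g_{a,\lambda}-g_{a,\lambda'}\|^2\ge\frac{c|a|^2\varrho^2}{1-|\nu|^2},\qquad\text{where }\varrho=\Bigl|\frac{\nu-\nu'}{1-\bar\nu\nu'}\Bigr|.$$

Proof: We have $\|u_\nu\|^2=1/(1-|\nu|^2)$, and the distance from $u_\nu$ to the complex multiples of $u_{\nu'}$ is $\varrho\|u_\nu\|$. This settles the class $|\lambda|<1$, on which $V$ is an isometry.

The second class consists of the $|\lambda|>1$ with $|\nu|^k\ge1/144$. The coordinates $v>k$ show that $\|Vx\|\ge\|U^{2k+1}x\|$. Since $U^{2k+1}(bu_\nu)=b\nu^{2k+1}u_\nu$ and $|b\nu^{2k+1}|\ge c|a|$, the same two facts apply.

In the remaining class $k\ge1$, and $s=\max(|\nu|,|\nu'|)$ satisfies $s^k<1/144$. Take $\nu'\neq\nu$. In a suitable orthonormal basis of the span of $u_\nu$ and $u_{\nu'}$, the contraction $U$ is triangular, with diagonal $\nu,\nu'$ and off-diagonal entry $\omega$. From $\det(I-U^*U)\ge0$ we obtain

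$$|\omega|^2\le(1-|\nu|^2)(1-|\nu'|^2)\le4(1-|\nu|)(1-|\nu'|).$$

By the Cauchy-Schwarz inequality, the off-diagonal entry of $U^k$ has modulus at most

$$|\omega|\,s^{(k-1)/2}\sum_{i+j=k-1}|\nu|^{i/2}|\nu'|^{j/2}\le2s^{(k-1)/2}.$$

Since $s\ge1/2$, it follows that $\|U^kx\|\le4s^{k/2}\|x\|\le\|x\|/3$ on this span. The part of $x$ with index below $k$ therefore has norm at least $2\|x\|/3$, and the part with index above $k$ has norm at most $\|x\|/3$. Hence $\|Vx\|\ge\|x\|/3$. As $|b|\ge|a|/2$, the lemma follows.

**Lemma 2.2** Let $y\in\ell^2$, $a\ne0$, $D>0$ and $0<\delta\le1$. Let $\Lambda$ be the set of near $\lambda$ for which

$$\|y-g_{a,\lambda}\|^2\le D\qquad\text{and}\qquad\|y\|^2>\|y-g_{a,\lambda}\|^2+\delta D .$$

Then

$$\mathrm{area}(\Lambda)\le\frac{C}{\delta^2L^2}\min\Bigl(1,\frac{D}{|a|^2L}\Bigr).$$

Proof: We may treat each class of Lemma 2.1 separately and measure area in the variable $\nu$. For $\lambda\in\Lambda$ and $g=g_{a,\lambda}$ we have $y\neq0$ and $\|y\|^2\ge(1+\delta)\|y-g\|^2$. Since $\|y-g\|^2\ge\|y\|^2-\langle y,g\rangle^2/\|g\|^2$, it follows that

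$$\langle y,g\rangle^2\ge\tfrac12\delta\|y\|^2\|g\|^2\ge c\,\delta L|a|^2\|y\|^2 .$$

Let $\xi=V^*y$ and $\Xi(\nu)=\sum_i\overline{\xi(i)}\nu^i$. Then $\langle y,g\rangle=\mathrm{Re}\,b\,\Xi(\nu)$, and so $|\Xi(\nu)|^2\ge c\delta L\|y\|^2$ on $\Lambda$. On the other hand we have the inequality of Carleman (1921),

$$\iint_{|\nu|<1}|\Xi|^4=\pi\sum_{m\ge0}\frac1{m+1}\Bigl|\sum_{i+j=m}\xi(i)\xi(j)\Bigr|^2\le\pi\|\xi\|^4\le4\pi\|y\|^4 .$$

Thus $\mathrm{area}(\Lambda)\le C(\delta L)^{-2}$.

It remains to consider the case in which $D/(|a|^2L)$ is less than a small constant. Two points of $\Lambda$ in the same class satisfy $\|g_{a,\lambda}-g_{a,\lambda'}\|^2\le4D$. Lemma 2.1 then gives $\varrho^2\le CD/(|a|^2L)\le1/4$. Since $|\nu-\nu'|\le\varrho(1-|\nu|^2+|\nu-\nu'|)$, we have $|\nu-\nu'|\le4\varrho/L$. Each class therefore meets $\Lambda$ in a set of area at most $CD/(|a|^2L^3)$, and the proof is complete.

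Far roots, even when they cluster, can influence only a limited number of coefficients.

**Lemma 2.3** If $x$ is a linear combination of at most $p$ sequences $u_\nu$ with $|\nu|\le1-1/L$, then $\|U^\ell x\|\le(8\ell)^pe^{-\ell/L}\|x\|$ for $\ell\ge p$.

Proof: In a suitable orthonormal basis of their span, $U=\Delta+N$, where $\Delta$ is diagonal and $N$ is strictly upper triangular. Here $\|\Delta\|\le1-1/L$ and $\|N\|\le2$. Any product of these matrices which contains $p$ factors $N$ vanishes. Hence, on this span,

$$\|U^\ell\|\le\sum_{i<p}\binom{\ell}{i}2^i(1-1/L)^{\ell-i}\le p(4\ell)^pe^{-\ell/L}.$$

# CHAPTER III

# PROPERTIES OF THE ESTIMATED FOURIER COEFFICIENTS

## 3.1 A Normal Bound for $2p$ Consecutive Coefficients

Regard $w$ as a vector in $\mathbb R^d$, where $d=4p$. It is the mean of the vectors $Y(X_i)$, where $Y(x)$ has coordinates $\cos vx$ and $-\sin vx$ for $k<v\le k+2p$. Let $w_0$ and $\Sigma$ be the mean and covariance of $Y(X_1)$, and let $\gamma$ be the $N(w_0,\Sigma/n)$ density.

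Since small probabilities are to be summed over many values of $q$, we need a multiplicative bound which is uniform in $k$. We obtain one by the standard method of exponential tilting. We also use the following inequality of Nazarov (1994): if $h=\sum_{j=1}^r c_je^{im_jx}$ with distinct integers $m_j$, and $\mu(B)>0$, then

$$\sum_j|c_j|\le(C/\mu(B))^{r-1}\sup_B|h|,$$

where $C$ is an absolute constant.

**Lemma 3.1** There is a constant $c_1\in(0,1/4)$ such that the following holds for all large $n$, all $k\ge0$ and all $1\le p\le n^{c_1}$. The eigenvalues of $\Sigma$ are at least $d^{-C}$, the vector $w$ has a density, and for every Borel set $B$,

$$\Pr(w\in B)\le C\int_B\gamma+n^{-3}.$$

Proof: We first bound $\chi_0(t)=\int e^{ih}d\mu$, where $h=t\cdot Y$. With $N=k+2p$ we have $k+1\ge2N/d$, and so

$$\int h'^2d\mu\ge2N^2|t|^2/d^2,\qquad\sup|h'|\le N\sqrt d\,|t| .$$

For $s>0$, the set $\{|h'|>sN\}$ consists of at most $CN$ intervals on which $h'$ is monotone. Van der Corput's first derivative test gives

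$$|\chi_0(t)|\le\mu\{|h'|\le sN\}+C/s .$$

Take $s=|t|/d$. The two bounds on $h'$ show that $\mu\{|h'|>sN\}\ge d^{-3}$. Therefore

$$|\chi_0(t)|\le1-\tfrac12d^{-3}\qquad\text{for }|t|\ge Cd^4 .\tag{3.1}$$

Next take $s=|t|^{1/2}$. Nazarov's inequality, applied to $h'$, gives $|\chi_0(t)|\le C|t|^{-1/(2d)}$ for $|t|\ge1$. With $j=2d^2$ it follows that $\int|\chi_0|^{2j}dt\le C^j$.

Now let $\tilde f$ be any density with $f/2\le\tilde f\le2f$. Let $\chi$ and $\tilde\Sigma$ be the characteristic function and covariance of $Y$ under $\tilde f$. The law of a sum of $j$ copies of $Y$ under $\tilde f$ is at most $C^j$ times the corresponding law under $\mu$. By Plancherel's theorem,

$$\int|\chi|^{2j}dt\le C^j .\tag{3.2}$$

For a suitable angle $\alpha$ and every $s>0$,

$$1-|\chi(t)|=\int\{1-\cos(h-\alpha)\}\tilde f\,dx\ge\pi s\bigl(1-|\chi_0(t)|-2\mu\{f<s\}\bigr).$$

Since $\mu\{f<s\}\le Cs^\beta$, the choice $s=cd^{-3/\beta}$ and (3.1) give $1-|\chi(t)|\ge d^{-C}$ for $|t|\ge Cd^4$. We also have $1-|\chi(mt)|^2\le m^2(1-|\chi(t)|^2)$ for every integer $m$. Consequently

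$$1-|\chi(t)|^2\ge d^{-C}\min(1,|t|^2)\qquad\text{for all }t .\tag{3.3}$$

Letting $t\to0$ proves the assertion about eigenvalues.

Write $|\chi(t)|^2=E\cos\{t\cdot(Y-Y')\}$, where $Y'$ is an independent copy of $Y$. Since $|Y|^2=d/2$, Taylor's theorem gives

$$|\chi(t)|^2\le\exp\{-(1-1/d)\,t^{\top}\tilde\Sigma t\}\qquad\text{for }|t|\le1/d .$$

By (3.2) and (3.3), the integral of $|\chi|^n$ over $|t|>1/d$ is at most $C^j\exp\{-(n-2j)d^{-C}\}$. This is less than $n^{-d/2}$ when $c_1$ is small and $n$ is large. Also $\det\tilde\Sigma\le1$. Fourier inversion now shows that, under $\tilde f$, the vector $Z=\sqrt n(w-w_0)$ has a continuous density $\tilde\rho$ satisfying

$$\tilde\rho\le C(2\pi)^{-d/2}(\det\tilde\Sigma)^{-1/2}.\tag{3.4}$$

Finally, fix $y$ with $|y|\le d\log n$, and let $\xi=n^{-1/2}y^{\top}\Sigma^{-1}(Y-w_0)$. If $c_1$ is small and $n$ is large, then $\zeta=\sup|\xi|$ satisfies $n\zeta^3\le1$ and $\zeta\le1/(4d)$. The density $\tilde f=fe^\xi/Ee^\xi$ lies between $e^{-2\zeta}f$ and $e^{2\zeta}f$. Hence $\tilde\Sigma-e^{-2\zeta}\Sigma$ is nonnegative definite, and $\det\tilde\Sigma\ge e^{-1}\det\Sigma$. Moreover $(Ee^\xi)^n\le\exp(1+y^{\top}\Sigma^{-1}y/2)$. By (3.4), the density of $Z$ under $f$, at the point $y$, is

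$$(Ee^\xi)^n\,e^{-y^{\top}\Sigma^{-1}y}\,\tilde\rho(y)\le C(2\pi)^{-d/2}(\det\Sigma)^{-1/2}e^{-y^{\top}\Sigma^{-1}y/2}.$$

Hoeffding's inequality gives $\Pr(|Z|>d\log n)\le n^{-3}$, and the lemma follows.

## 3.2 The Cost of the First $k$ Coefficients

If condition S fails, the term $G$ in (2.1) might cancel part of the sampling error $\varepsilon$. The next lemma shows that it can cancel very little.

**Lemma 3.2** Given $\eta,\epsilon\in(0,1)$, there is a $K\ge1$ with the following property. For all large $n$ and $1\le P\le n^{1/4}$, with probability at least $1-\epsilon$,

$$n\sum_{v=1}^k|\varepsilon(v)+h(v)|^2\ge(1-\eta)\Bigl\{k+n\sum_{v=1}^k|h(v)|^2\Bigr\}-KP^3$$

for every $0\le k\le n$ and every exponential sum $h$ of order $2P$.

Proof: We can write $W_k=n^{-1}|\sum_{i}\xi_i|^2$, where the $\xi_i$ are independent centered vectors in $\mathbb R^{2k}$ with $|\xi_i|^2\le4k$. Their covariance $\Gamma$ has norm at most $C$, because $f$ is bounded. Thus $|EW_k-k|\le T(0)$, and

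$$\mathrm{var}\,W_k\le n^{-1}E|\xi_1|^4+2\,\mathrm{tr}\,\Gamma^2\le Ck\qquad(k\le2n).\tag{3.5}$$

Let $Q_k=\sup_x|\sum_{v=1}^k\varepsilon(v)e^{ivx}|$. For fixed $x$, this sum is a mean of independent centered variables bounded by $2k$ and with variance at most $Ck$. The supremum is at most twice the maximum over $20k$ equally spaced points. Bernstein's inequality therefore gives $\Pr(nQ_k^2>Ck\log^2k)\le Ck^{-3}$ for $3\le k\le n$.

Fix a small $\eta_1>0$. Apply Chebyshev's inequality along a geometric sequence of values of $k$, and use the monotonicity of $W_k$. We find a $k_0$ such that, with probability at least $1-\epsilon$,

$$|W_k-k|\le\eta_1k\quad\text{and}\quad nQ_k^2\le Ck\log^2k\qquad\text{for all }k_0\le k\le n .$$

We work on this event, and take norms over $1\le v\le k$.

Suppose that $k\ge k_1P^3$, where $k_1$ is a large integer, and let $b=\lceil\sqrt k\rceil$. Let $H(x)$ be the $b\times(k-b+1)$ matrix with entries $x(i+j-1)$. Each index $v$ occurs in it at most $b$ times, and exactly $b$ times if $b<v\le k-b$. The matrix $H(h)$ has rank at most $2P$, and $H(\varepsilon)$ has operator norm at most $Q_k$. Adding $H(h)$ can thus lower the squared Frobenius norm of $H(\varepsilon)$ by at most $2PQ_k^2$. Since $P\le k^{1/3}$,

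$$n\|\varepsilon+h\|^2\ge W_{k-b}-W_b-2PnQ_k^2/b\ge(1-2\eta_1)k .$$

This holds for all real multiples of $h$ as well, so that $n\langle\varepsilon,h\rangle^2\le3\eta_1k\|h\|^2$. Expanding the square, we obtain

$$n\|\varepsilon+h\|^2\ge(1-\eta_1-\sqrt{3\eta_1})(k+n\|h\|^2),$$

which suffices if $\eta_1$ is small enough.

If $k<k_1P^3$, then $W_k\le2k_1P^3$ and $n\|\varepsilon+h\|^2\ge(1-\eta)n\|h\|^2-W_k/\eta$. The lemma follows with $K=3k_1/\eta$.

# CHAPTER IV

# A LARGE SAMPLE LOWER BOUND

## 4.1 Deleting the Near Roots

Let $\tau(v)$ equal $\phi(v)$ for $v>k$ and zero for $1\le v\le k$. Let $G^\circ$ be the sum of those $g_{a_j,\lambda_j}$ for which $\lambda_j$ is far. We now show that $G$ seldom approximates $\tau$ appreciably better than $G^\circ$ does.

Clusters of roots make the Jacobian of $\Pi$ very irregular. The proof avoids this difficulty by using only the fact that the Jacobian is the squared modulus of a polynomial.

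**Lemma 4.1** There is a constant $C_1$ such that, for all large $n$, all $1\le p\le\min(q,n^{c_1})$, $L\ge2p$, $D>0$ and $0<\eta\le1$,

$$\Pr\bigl\{\|\tau-G\|^2\le D,\ \ \|\tau-G^\circ\|^2>\|\tau-G\|^2+\eta D\bigr\}\le\frac{Cp^{C_1}}{\eta^2}\Bigl(\frac1{L^2}+\frac{nD}{L^3}\Bigr)+n^{-3}.$$

Proof: Let $B$ be the set of $w$ for which the event occurs. Suppose that $\Pi(a,\lambda)\in B$, and delete the near terms from $G$ one at a time, in decreasing order of their labels. Some deletion must raise the squared distance to $\tau$ by more than $\eta D/p$. Just before the first such deletion, that squared distance is at most $2D$.

Hence $\lambda_j\in\Lambda_j$ for some $j$. Here $\Lambda_j$ is the set of Lemma 2.2 with $a=a_j$, with $2D$ in place of $D$, with $\delta=\eta/(2p)$, and with

$$y=\tau-\sum_{i<j}g_{a_i,\lambda_i}-\sum_{i>j,\ \lambda_i\text{ far}}g_{a_i,\lambda_i}.$$

The set $\Lambda_j$ does not depend on $\lambda_j$. If $J$ is the complex Jacobian determinant of $\Pi$, then

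$$\int_B\gamma\le\frac1{p!}\sum_{j=1}^p\int_{\{\lambda_j\in\Lambda_j\}}\gamma(\Pi)\,|J|^2 .\tag{4.1}$$

Let $\gamma_1$ be the $N(w_0,(1+1/d)\Sigma/n)$ density, and write $|x|_*^2=nx^{\top}\Sigma^{-1}x$. If $|w-w'|_*^2\le1/d$, then $|w'-w_0|_*^2\le(1+1/d)(|w-w_0|_*^2+1)$. It follows that

$$\gamma(w)\le e\,\gamma_1(w').\tag{4.2}$$

Now hold every variable except $\lambda_j$ fixed. A near $\lambda_j$ has modulus at most $1+1/p$. Moving it a distance at most $r\le1/p$ therefore changes $\Pi$ by at most $Cp^{3/2}|a_j|r$. By the eigenvalue bound of Lemma 3.1, (4.2) applies to all such moves if

$$r=c\,p^{-C}(1+n|a_j|^2)^{-1/2}.$$

Because $J$ is a polynomial in $\lambda_j$, the value of $|J|^2$ at any point is at most its average over the disc of radius $r$ about that point. Combining this with (4.2), and writing $d\lambda_j$ for area measure, we have

$$\int_{\Lambda_j}\gamma(\Pi)|J|^2d\lambda_j\le\frac{e\,\mathrm{area}(\Lambda_j)}{\pi r^2}\int_{\mathbb C}\gamma_1(\Pi)|J|^2d\lambda_j .$$

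By Lemma 2.2, the factor in front is at most $C\eta^{-2}p^C(L^{-2}+nDL^{-3})$, whatever the values of the other variables. The integral of $\gamma_1(\Pi)|J|^2$ over all the variables is $p!$. The result now follows from (4.1) and Lemma 3.1.

## 4.2 The Bound for Nonrandom and for Selected Orders

Let $P=P_n$ be any sequence of positive integers, and put

$$A^*=\inf\{A_{p,q}:0\le p\le P,\ q\ge p\}.$$

No rule for selecting among these orders can do better than $A^*$. This applies in particular to the S-array and estimated MISE rules of Hart and Gray.

**Theorem 4.1** Suppose that $f$ is bounded and that $\int f^{-\beta}dx<\infty$ for some $\beta>0$. Let either

(a) $A=A_{p,q}$, where $p=p_n\le P$ and $q=q_n\ge p$ are nonrandom, and $\theta=1/3$; or

(b) $A=A^*$ and $\theta=2/3$.

There is a $\kappa$, depending only on $f$, with the following property. For all $\eta,\epsilon>0$ there is a $t$ such that, for all large $n$, with probability at least $1-\epsilon$,

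$$M_n\le(1+\eta)A+tP^\kappa(1+A)^\theta\log n .\tag{4.3}$$

Proof: Take $\kappa=\max(C_1+4,1/c_1)$. Since $M_n=o(n)$, we may assume that $P\le n^{c_1}$. The right side of (4.3) increases with $A$. Unless (4.3) is certain, it therefore fails exactly when $A<A_0$, where the nonrandom number $A_0\le M_n$ solves

$$M_n=(1+\eta)A_0+tP^\kappa(1+A_0)^\theta\log n .\tag{4.4}$$

Choose $\eta_1\in(0,1/2)$ with $(1+\eta_1)/(1-\eta_1)\le1+\eta$. Let $K$ be given by Lemma 3.2 for $\eta_1$ and $\epsilon/2$. Put

$$A_1=\frac{A_0+KP^3}{1-\eta_1},\qquad D=\frac{A_1}n,\qquad L=sP^{C_1+1}A_1^\theta,$$

where $s\ge2$. Note that $1\le A_1=o(n)$.

In case (a), apply Lemma 4.1, with $\eta_1$, to the single pair $(p,q)$. In case (b), apply it to all pairs with $1\le p\le P$ and $0\le k\le A_1$, of which there are at most $2PA_1$. In either case, the value of $\theta$ makes the total exceptional probability at most $C\eta_1^{-2}s^{-2}+o(1)$. Fix $s$ so that this is less than $\epsilon/2$. We work outside the exceptional events of both lemmas.

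Suppose that a pair under consideration has $A_{p,q}<A_0$. If $k>n$, then (2.1) and Lemma 3.2, applied to the first $n$ terms, give $A_{p,q}\ge(1-\eta_1)n-KP^3>A_0$. Hence $k\le n$, and the same two results give

$$k+n\|\tau-G\|^2\le A_1 .$$

Since the event of Lemma 4.1 has been excluded,

$$k+n\|\tau-G^\circ\|^2\le(1+\eta_1)A_1 .$$

This also holds for $p=0$, where $G=G^\circ=0$. In particular, $\|G^\circ\|\le C$.

Let $\ell=\lceil4PL\log n\rceil$. If $\ell\le n$, Lemma 2.3 shows that the part of $G^\circ$ beyond index $k+\ell$ has norm at most $C(8n)^Pn^{-4P}\le Cn^{-2}$. Therefore $T(k+\ell)^{1/2}\le\|\tau-G^\circ\|+Cn^{-2}$, and

$$M_n\le k+\ell+nT(k+\ell)\le(1+\eta_1)A_1+\ell+1 .$$

If $\ell>n$, the resulting bound on $M_n$ is trivial. In both cases we obtain

$$M_n\le(1+\eta)A_0+t_0P^\kappa(1+A_0)^\theta\log n,$$

where $t_0$ depends only on $K$ and $s$. For $t>t_0$ this contradicts (4.4), and the theorem is proved.

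**Corollary 4.1** Let $f$ be as in Theorem 4.1.

(a) If $M_n/(P^\kappa\log n)^{3/2}\to\infty$, then $A_{p,q}\ge(1-o_p(1))M_n$ for all nonrandom sequences with $p\le\min(q,P)$.

(b) If $M_n/(P^\kappa\log n)^3\to\infty$, then $A^*/M_n\to1$ in probability.

Proof: When $A\le M_n$, the last term in (4.3) is $o(M_n)$. This gives both lower bounds. If $m$ attains the minimum defining $M_n$, then $A^*\le W_m+nT(m)=(1+o_p(1))M_n$ by (3.5).

We add three remarks. First, lower bounds in probability carry over to expectations, so there is no first order saving in mean integrated square error either.

Second, suppose that $T(m)\ge m^{-s}$ for some $s$ and all large $m$. Then $M_n\ge cn^{1/(s+1)}$, and part (b) applies with $P=\lfloor n^c\rfloor$. The Beta$(12,3)$ and truncated Laplace densities in the simulations of Hart and Gray satisfy our assumptions, with $|\phi(v)|$ of exact order $v^{-3}$ and $v^{-2}$ respectively. For $p\le\min(q,n^c)$, the proportional savings observed there must therefore disappear as $n$ grows.

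Third, when $P$ is bounded, the restriction $q\ge p$ can be dropped from Theorem 4.1 and Corollary 4.1. The omitted estimates are rational functions of $e^{ix}$ of bounded degree. When they are square integrable, the Hankel matrices of their coefficients have bounded rank. If $\sum_{v\ge1}\phi(v)z^v$ is not rational, Kronecker's theorem supplies a nonzero Hankel minor of $\phi$ of higher order, and so their ISE is bounded away from zero. If it is rational, then $M_n=O(\log n)$ and (4.3) is trivial.

# CHAPTER V

# SAVINGS WHICH CAN BE ATTAINED, AND A SUMMARY

## 5.1 Densities Attaining the Lower Bound

For bounded $P$, Theorem 4.1 says that $A_{p,q}$ has order at least $\min\{M_n,(M_n/\log n)^3\}$ for nonrandom orders, and that $A^*$ has order at least $\min\{M_n,(M_n/\log n)^{3/2}\}$, provided that $M_n/\log n\to\infty$. Both bounds are attained with $p=1$.

**Theorem 5.1** Let $L_n\to\infty$ with $L_n=o(\log^2n)$. There are an infinitely differentiable periodic density with $1/2\le2\pi f\le3/2$, a sequence of sample sizes, and nonrandom $q_n$ such that, along this sequence,

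$$M_n\sim\tfrac14L_n\log n,\qquad A_{1,q_n}=O_p(L_n^3),\qquad\inf_{q\ge1}A_{1,q}=O_p(L_n^{3/2}).$$

In particular, $A^*/M_n\to0$ in probability along the sequence. If $L_n=o(\sqrt{\log n})$, the same is true of $A_{1,q_n}/M_n$.

Proof: Put $n_0=1$ and $N_0=0$. Choose $n_1<n_2<\cdots$ so that, with $N_i=\lceil L_{n_i}\log n_i\rceil$,

$$L_{n_i}\ge N_{i-1}+2,\qquad N_in_i^{-1/4}\le2^{-i-2}/n_{i-1}.$$

Define

$$\phi(v)=n_i^{-1/4}e^{-v/L_{n_i}}\qquad\text{for }N_{i-1}<v\le N_i .$$

Then $\sum_{v\ge1}\phi(v)\le1/4$, which gives the bounds on $f$. Since $N_i=O(\log^3n_i)$, the sum $\sum v^s\phi(v)$ is finite for every $s$, which gives smoothness.

Write $n=n_i$, $L=L_n$ and $\lambda=e^{-1/L}$, with $i$ large. Since $T(N_i)\le n^{-2}$ and $\lambda^{N_i}\le1/n$,

$$n\sum_{v>N_{i-1}}|\phi(v)-n^{-1/4}\lambda^v|^2\le1 .\tag{5.1}$$

Let $m_0=\frac14L\log n$. Then $n\phi(v)^2\ge1$ for $N_{i-1}<v\le m_0$, while $nT(\lceil m_0\rceil)\le CL$. Hence $M_n=m_0+O(L)$.

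Put $Z_v=\sqrt n\,\varepsilon(v)$ and $J=\lceil L^{3/2}\rceil$, and consider $N_{i-1}<q<3J$. Because $J/L=o(\log n)$, we have $q+1\le N_i$ and $\phi(q)\ge n^{-1/3}$. With probability tending to one, $|\varepsilon(v)|\le n^{-2/5}$ for all $v\le3J$. The fitted root $\hat\lambda=\hat\phi(q+1)/\hat\phi(q)$ satisfies

$$\sqrt n\,\hat\phi(q)(\hat\lambda-\lambda)=Z_{q+1}-\lambda Z_q .$$

Thus $|\hat\lambda-\lambda|\le4n^{-1/15}$, and so $|\hat\lambda|\le e^{-1/(2L)}$. For $j\ge0$ it follows that

$$\sqrt n\,|\hat\phi(q)\hat\lambda^j-\phi(q)\lambda^j|\le|Z_q|\lambda^j+|Z_{q+1}-\lambda Z_q|\,je^{-(j-1)/(2L)} .$$

Condition S holds, so (2.1) is an equality. Using (5.1), we obtain simultaneously for all these $q$

$$A_{1,q}\le W_{3J}+C\bigl(1+L|Z_q|^2+L^3|Z_{q+1}-\lambda Z_q|^2\bigr).\tag{5.2}$$

Since $W_{3J}=O_p(J)$, the choice $q_n=N_{i-1}+1$ gives $A_{1,q_n}=O_p(L^3)$.

For the last assertion, collect the $J$ disjoint pairs $(Z_q,Z_{q+1})$ with $q=N_{i-1}+2j-1$, $1\le j\le J$, into a vector in $\mathbb R^{4J}$. By the bounds on $f$, its covariance has eigenvalues in $[1/4,3/4]$.

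Zhai (2018, Theorem 1.1) proves that $n^{-1/2}$ times a sum of $n$ independent, identically distributed, centered vectors in $\mathbb R^d$, each of norm at most $b$, is within quadratic Wasserstein distance $5\sqrt d\,b(1+\log n)/\sqrt n$ of the normal law with the same covariance. Our vector can therefore be coupled with such a normal vector so that the two differ by at most $n^{-1/4}$, with probability tending to one.

Write the normal vector as $Z'+\xi/2$, where $\xi$ is standard normal and independent of $Z'$. Each pair in $Z'$ has mean square norm at most 2. With probability at least $1-4/K^2$, at least half of these pairs have norm at most $K$. Given $Z'$, the corresponding pairs of $Z'+\xi/2$ fall independently in the set

$$\{(z_1,z_2):|z_1|\le1,\ |z_2-\lambda z_1|^2\le t/J\},$$

each with probability at least $c_Kt/J$ when $t\le J$. Here $c_K>0$ depends only on $K$. At least one of them does so with probability at least $1-e^{-c_Kt/2}$. For that $q$, (5.2) gives $A_{1,q}\le W_{3J}+C(1+t)L^{3/2}$. Taking $K$ and then $t$ large completes the proof.

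## 5.2 Analytic Densities

Theorem 4.1 places no restriction on the saving when $M_n=O(\log n)$, which is the situation in the rapid convergence theorems of Hart and Gray. For geometrically decaying coefficients, the best ratio can be identified.

Let $F(z)=\sum_{v\ge1}\phi(v)z^v$. Let $R_j$ be the radius of the largest open disc about the origin to which $F$ extends meromorphically with at most $j$ poles, counted with multiplicity.

**Theorem 5.2** Let $P$ be fixed, and suppose that $1<R_0<\infty$. Put $\rho=\log R_0/\log R_P$, with $\rho=0$ if $R_P=\infty$. Then for each $\eta>0$:

(a) there are nonrandom $p\le P$ and $q_n$ such that $\Pr\{A_{p,q_n}\le(\rho+\eta)M_n\}\to1$;

(b) along some sequence of sample sizes, $\Pr\{A^*\ge(\rho-\eta)M_n\}\to1$.

Proof: The density is analytic, so assumption (i) holds. Also $M_n\to\infty$, and $M_n\le(1+o(1))\log n/(2\log R_0)$.

(a) If $R_P=R_0$, take $p=0$. Otherwise let $p\ge1$ be the number of poles in $|z|<R_P$, and let $Q$ be the polynomial with these zeros and $Q(0)=1$. Choose $R<R_P$ larger than their moduli. Then $\phi(v)=\psi(v)+O(R^{-v})$, where the $\psi(v)$ are the Taylor coefficients of the sum of the principal parts.

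Take $k=\lceil\log n/(2\log R)\rceil$ and $q_n=k+p$. The entries of $w$ differ from the corresponding values of $\psi$ by $O_p(n^{-1/2})$. The $p\times p$ Hankel matrix of $\psi$ beginning at $k+1$ is the product of the $k$th power of a companion matrix and a fixed nonsingular matrix. The eigenvalues of the companion matrix are the reciprocals of the poles. The inverse of the Hankel matrix thus has norm $o(R^k)=o(\sqrt n)$. Consequently the fitted denominator $\hat Q$ tends to $Q$ in probability, and condition S holds with probability tending to one.

Let $r(z)=\sum_{i\ge0}\psi(k+1+i)z^i$ and $\hat r(z)=\sum_ja_j/(1-\lambda_jz)$. Then $Q\hat Q(\hat r-r)$ is a polynomial of degree less than $2p$. Its coefficients are $O_p(n^{-1/2})$, since this is true of the first $2p$ coefficients of $\hat r-r$. Hence $\hat r-r=O_p(n^{-1/2})$ uniformly on the unit circle, and

$$A_{p,q_n}=W_k+O_p(1)=(1+o_p(1))\frac{\log n}{2\log R}.$$

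Let $z_0$ be a pole of modulus $R_0$. In $|z|<R_P$, the only singularity of $FQ/(1-z/z_0)$ is a simple pole at $z_0$. Its coefficients are therefore asymptotic to a nonzero multiple of $z_0^{-v}$. They are also fixed linear combinations of $p$ consecutive values of $\phi$. Thus $R_0^{2m}T(m)$ is bounded away from zero, and $M_n\ge\log n/(2\log R_0)-O(1)$. Taking $R$ sufficiently near $R_P$, or sufficiently large if $R_P=\infty$, proves (a).

(b) We may assume that $R_P<\infty$. Let $H_m=(\phi(m+i+j-1))_{i,j=1}^{P+1}$. The theorem of Hadamard (1892) states that

$$\limsup_{m\to\infty}|\det H_m|^{1/m}=(R_0R_1\cdots R_P)^{-1}.$$

Subtracting the principal parts at the poles in $|z|<R_j$ changes $H_m$ by a matrix of rank at most $j$. So the $(j+1)$st largest singular value satisfies $\limsup\sigma_{j+1}(H_m)^{1/m}\le1/R_j$. It follows that, for any $R>R_P$, there are infinitely many $m$ with $\sigma_{P+1}(H_m)\ge R^{-m}$.

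For these $m$, take $n=\lceil(P+1)mR^{2m}\rceil$. If $k\le m$, the matrix formed from $G$ in the same way as $H_m$ is singular. By (2.1),

$$A_{p,q}\ge n\,\sigma_{P+1}(H_m)^2/(P+1)\ge m .$$

If $k>m$, Lemma 3.2 applied to the first $m$ terms gives $A_{p,q}\ge(1-o_p(1))m$, uniformly in $p$ and $q$. Since $m\sim\log n/(2\log R)$, taking $R$ near $R_P$ proves (b).

## 5.3 A Summary

For bounded densities with an integrable negative power, we have obtained the following results.

(1) With bounded $p$ and nonrandom orders, the Hart-Gray estimator gives no first order saving over the best Fourier series estimator if $M_n/(\log n)^{3/2}\to\infty$.

(2) With bounded $p$ and arbitrary selection of the orders, the same is true if $M_n/(\log n)^3\to\infty$.

(3) Both thresholds, and both exponents in (1.1), are sharp along sequences of sample sizes.

(4) If $T(m)$ decays no faster than a power of $m$, there is no first order saving for $p\le\min(q,n^c)$.

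(5) If $1<R_0<\infty$, $P$ is fixed and $p\le\min(q,P)$, the best error ratio that can be maintained for all large $n$ is $\log R_0/\log R_P$.

Several questions remain. We have not determined the best power of $P$ in (4.3), and we have not treated $q<p$ when $P$ is unbounded. In particular, autoregressive estimators of growing order are not covered. The argument also uses the complex nature of the sampling errors, and does not apply as it stands to the cosine version of the estimator for symmetrized data.

Finally, the lower bound arises because the roots are computed from only $2p$ coefficients. It does not restrict estimators, such as that of Hart (1988), whose roots are chosen in some other way.

# LIST OF REFERENCES

Barone, P. (2005). "On the distribution of poles of Padé approximants to the Z-transform of complex Gaussian white noise," Journal of Approximation Theory, 132, 224-240.

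Carleman, T. (1921). "Zur Theorie der Minimalflächen," Mathematische Zeitschrift, 9, 154-160.

Costin, O., Dunne, G. V., and Meynig, M. (2022). "Noise effects on Padé approximants and conformal maps," arXiv:2208.02410.

Dostoglou, S. and Valettas, P. (2024). "On the clustering of Padé zeros and poles of random power series," arXiv:2401.11532.

Hadamard, J. (1892). "Essai sur l'étude des fonctions données par leur développement de Taylor," Journal de Mathématiques Pures et Appliquées (4), 8, 101-186.

Hart, J. D. (1988). "An ARMA type probability density estimator," Annals of Statistics, 16, 842-855.

Hart, J. D. and Gray, H. L. (1981). "On ARMA probability density estimation," Technical Report No. 156, Department of Statistics, Southern Methodist University.

Kronmal, R. A. and Tarter, M. E. (1968). "The estimation of probability densities and cumulatives by Fourier series methods," Journal of the American Statistical Association, 63, 925-952.

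de Montessus de Ballore, R. (1902). "Sur les fractions continues algébriques," Bulletin de la Société Mathématique de France, 30, 28-36.

Nazarov, F. L. (1994). "Local estimates of exponential polynomials and their applications to inequalities of uncertainty principle type," St. Petersburg Mathematical Journal, 5, 663-717.

Saff, E. B. (1971). "Regions of meromorphy determined by the degree of best rational approximation," Proceedings of the American Mathematical Society, 29, 30-38.

Shanks, D. (1955). "Non-linear transformations of divergent and slowly convergent sequences," Journal of Mathematics and Physics, 34, 1-42.

Zhai, A. (2018). "A high-dimensional CLT in $W_2$ distance with near optimal convergence rate," Probability Theory and Related Fields, 170, 821-845.
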